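\documentclass[11pt]{article}

\usepackage{times}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\lar}{\leftarrow}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\CCGL}{\mathit{CCGL}}
\newcommand{\cc}{\mathit{CC}}
\newcommand{\at}{\mathit{At}}
\newcommand{\head}{\mathit{head}}
\newcommand{\posBody}{\mathit{posBody}}
\newcommand{\negBody}{\mathit{negBody}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of the Marek--Remmel Characterization\\
of Finite Support Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marek and Remmel proved that all reduced defining equations of a normal
propositional program $P$ are finite exactly when its Gelfond-Lifschitz
operator $\GL_P$ is upper-half continuous. We give a short, self-contained
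proof. Its hard direction needs only one construction: an infinite family
is repeatedly split in two, and an infinite part is kept. The same proof
characterizes upper-half continuity for programs with atomic heads and
finite cardinality constraints in their bodies.
\end{abstract}

\section{Introduction}\label{intro}

Derivations in Answer Set Programming are conditional: each one remains
valid only as long as certain atoms are false. Several lines of work on
the stable semantics of Gelfond and Lifschitz \cite{gl88} build on this
idea. Marek, Nerode and Remmel \cite{mnr90} collected those atoms into the
{\em support} of a {\em proof scheme}. Dung and Kanchanasut \cite{dk89}
unfolded a program into one with purely negative bodies, and Wendt
\cite{we02} identified $\GL_P$ with the one-step operator of the unfolded
program. Hitzler \cite{hi04} used this to study continuity of $\GL_P$ in
the Cantor topology. Marek and Remmel \cite{mr08,mr09} then showed that
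$\GL_P$ turns unions of increasing sequences into intersections if and only
if every atom has finitely many minimal supports. That theorem,
Proposition 4.6 of \cite{mr09}, is our subject.

The hard direction goes from continuity to finiteness, and we know of two
earlier ways to obtain it. Marek and Remmel list the minimal supports of an
atom and select an element of each in turn, proving at every stage that
some selection leaves infinitely many supports untouched. The other way is
to combine general facts of topology. Chen and Ziba
\cite[Lemma 4.13]{cz24}, in work unrelated to logic programs, show that a
monotone map $2^\omega\to 2$ is continuous exactly when it preserves both
increasing and decreasing limits. By compactness, such a map depends on
finitely many coordinates. These facts can be applied to $\GL_P$ after its
behavior on decreasing sequences has been determined.

In this paper we halve the family of minimal supports, one atom at a time,
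and apply the continuity hypothesis once, to the sets of atoms that have
dropped out. Halving is the classical device behind the Bolzano-Weierstrass
theorem and K\"onig's lemma \cite{ko27}, and shrinking infinite families of
supports already occur in \cite{mr09}. Our observation is that plain
halving suffices, with no selection argument and no topology.

\subsection{Contributions of the paper}

\begin{enumerate}
\item We prove the theorem of Marek and Remmel, for all normal
propositional programs, directly from the definitions. The whole argument
consists of the proofs of Propositions \ref{p.gl} and \ref{p.fsp}. Section
\ref{compare} compares it with the two arguments above.
\item We note that the proof also gives a necessary and sufficient
condition for upper-half continuity when heads are atoms and bodies consist
of finite cardinality constraints (Proposition \ref{p.cc}).
\end{enumerate}

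\section{Preliminaries}\label{prelim}

As in \cite{mr09}, the atoms form a countably infinite set
$\at=\{a_0,a_1,\ldots\}$. We write $N=\{0,1,\ldots\}$, and say that one set
{\em misses} another if the two are disjoint. A {\em normal propositional
program} is a set $P$, possibly infinite, of clauses
\[
C \;=\; p\lar q_1,\ldots,q_m,\neg r_1,\ldots,\neg r_k \qquad (m,k\ge 0),
\]
where $p$, the $q_i$ and the $r_j$ are atoms. We put $\head(C)=p$,
$\posBody(C)=\{q_1,\ldots,q_m\}$ and $\negBody(C)=\{r_1,\ldots,r_k\}$.

For $M\subseteq\at$, the {\em reduct} $P_M$ consists of the Horn clauses
$\head(C)\lar\posBody(C)$ for those $C\in P$ whose negative body misses
$M$. The set $\GL_P(M)$ is the least model of $P_M$, that is, the smallest
set of atoms closed under these clauses. The operator $\GL_P$ is
{\em upper-half continuous} if
\begin{equation}\label{uhc}
\GL_P\Big(\bigcup_{n\in N}X_n\Big)=\bigcap_{n\in N}\GL_P(X_n)
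\end{equation}
whenever $X_0\subseteq X_1\subseteq\cdots\subseteq\at$.

\section{Proof schemes and minimal supports}\label{schemes}

A {\em $P$-proof scheme} is a nonempty finite sequence of clauses of $P$
in which every atom in the positive body of a clause is the head of an
earlier clause. Its {\em conclusion} is the head of its last clause, and
its {\em support} is the union of the negative bodies of its clauses. (The
schemes of \cite{mr09} are the same, except that the heads and the support
are written into the sequence.)

A {\em support of $p$} is the support of a scheme with conclusion $p$. Let
$\cU_p$ be the family of inclusion-minimal supports of $p$. Its members
are finite, and none of them properly includes another. The {\em reduced
defining equation} of $p$ is
\[
p\Leftrightarrow\bigvee_{U\in\cU_p}\ \bigwedge_{r\in U}\neg r .
\]
We call $P$ a {\em finite support program}, or {\em FSP-program}, if all
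these equations are finite, in other words if every $\cU_p$ is finite.

The following fact is essentially Proposition 4.3 of \cite{mr09}; see also
\cite{we02}. We include the routine verification.

\begin{proposition}\label{p.gl}
Let $P$ be a normal propositional program and $M\subseteq\at$. Then
$p\in\GL_P(M)$ if and only if some $U\in\cU_p$ misses $M$.
\end{proposition}
Proof: Let $D$ be the set of atoms having a support that misses $M$. Each
support of an atom is finite and so includes a minimal one. Hence it is
enough to show that $D=\GL_P(M)$.

If the support of a scheme misses $M$, then all its clauses contribute to
$P_M$, and induction along the scheme puts all its heads in $\GL_P(M)$. So
$D\subseteq\GL_P(M)$. For the other inclusion we check that $D$ is a model
of $P_M$. Let $C\in P$ be such that $\negBody(C)$ misses $M$ and
$\posBody(C)\subseteq D$. For each atom of $\posBody(C)$ take a scheme
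whose support misses $M$, concatenate these schemes, and append $C$. The
resulting scheme shows that $\head(C)\in D$. $\hfill\Box$

\section{Continuity of $\GL_P$ and finite support}\label{cont}

\subsection{Upper-half continuity of the operator $\GL_P$}

From now on we use Proposition \ref{p.gl} as the description of $\GL_P$.

\begin{proposition}[Marek and Remmel]\label{p.fsp}
For a normal propositional program $P$, these two conditions are
equivalent:
\begin{enumerate}
\item[$(a)$] $\cU_p$ is finite for every atom $p$, that is, $P$ is an
FSP-program;
\item[$(b)$] $\GL_P$ is upper-half continuous.
\end{enumerate}
\end{proposition}
Proof: $(a)\Rightarrow(b)$. Given $X_0\subseteq X_1\subseteq\cdots$ and an
atom $p$, let $\cV_n$ consist of the members of $\cU_p$ that miss $X_n$.
Then $p$ lies in the right side of (\ref{uhc}) exactly when every $\cV_n$
is nonempty, and in the left side exactly when $\bigcap_n\cV_n$ is
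nonempty. For a decreasing sequence of finite families these conditions
are the same.

\medskip\noindent
$(b)\Rightarrow(a)$. Suppose that $\cV_0=\cU_p$ is infinite. Given $\cV_n$,
split it into the sets that contain $a_n$ and the sets that do not, and let
$\cV_{n+1}$ be one of these two parts that is infinite. Put
\[
X_n=\at\setminus\bigcup\cV_n .
\]
The sets $X_n$ increase, and $p\in\GL_P(X_n)$ because the members of
$\cV_n$ miss $X_n$. By $(b)$, some $U\in\cU_p$ misses $\bigcup_n X_n$.

If $a_i\in U$, then $a_i\notin X_{i+1}$, so $a_i$ belongs to some member of
$\cV_{i+1}$, and hence to all of them. Since $U$ is finite, for large $n$
every member of $\cV_n$ includes $U$, and therefore equals $U$ by
minimality. But $\cV_n$ is infinite, a contradiction. $\hfill\Box$

\medskip
Countability of $\at$ is not essential. For an arbitrary set of atoms,
start with a countably infinite $\cV_0\subseteq\cU_p$ and let
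$a_0,a_1,\ldots$ list $\bigcup\cV_0$. The set $U$ misses $X_0$, so it
consists of listed atoms, and the rest is unchanged.

\subsection{Comparison with the earlier arguments}\label{compare}

All three arguments start from Proposition \ref{p.gl}. They differ in the
proof of $(b)\Rightarrow(a)$.

The recursion in \cite{mr09} has two competing requirements: the selected
atoms must meet the next support, and they must still miss infinitely many
others. A subsidiary proof by contradiction, using both finiteness and
incomparability of the supports, reconciles the two at each stage. Our
recursion only has to keep a family infinite. It uses no property of the
supports, and either infinite part will do. Finiteness and minimality each
enter once, after the construction is over.

The topological argument has four steps. One proves that $\GL_P$ turns
decreasing intersections into unions \cite[Proposition 4.4]{mr09}. One
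applies the lemma of Chen and Ziba to the truth value of
$p\in\GL_P(\at\setminus Y)$, viewed as a function of $Y$. One uses
compactness to find a finite set of atoms on which this function depends.
Finally, one checks that every minimal support of $p$ lies inside that set.
Proved from scratch, the third step alone calls for a halving argument like
ours, and we need none of the other three.

One should not expect to do without halving, or a substitute for it,
because an elementary coding recovers K\"onig's lemma for binary trees from
Proposition \ref{p.fsp}. For other links between finite support and trees,
concerning stable models, see \cite{cmr13}.

\begin{example}\label{e.tree}
{\rm
Let $T$ be an infinite set of finite binary strings, closed under initial
segments. Take distinct atoms $p$ and $b_i^0,b_i^1$ $(i\in N)$, and call
$i$ the {\em level} of $b_i^0$ and $b_i^1$. For each $\sigma\in T$, of
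length $n$ say, form a clause with head $p$, empty positive body, and
negative body
\[
U_\sigma=\{b_i^{1-\sigma(i)}:i<n\}\cup\{b_n^0,b_n^1\}.
\]
An inclusion $U_\sigma\subseteq U_\tau$ forces $\sigma$ and $\tau$ to have
the same length, and then to be equal. So $\cU_p=\{U_\sigma:\sigma\in T\}$
is infinite, and some increasing sequence violates (\ref{uhc}). Its union
$X$ meets every $U_\sigma$, while each finite subset of $X$ misses some
$U_\tau$.

We claim that for every $n$ there is a $\sigma\in T$ of length $n$ such
that the atoms of $X$ of level below $n$ are exactly the
$b_i^{\sigma(i)}$, $i<n$. This is trivial for $n=0$. Given such a $\sigma$,
the set $X$ can meet $U_\sigma$ only at level $n$, so $X$ has an atom at
every level up to $n$. Choose $U_\tau$ missing all atoms of $X$ at these
levels. Then $\tau$ has length greater than $n$, and those atoms are
exactly the $b_i^{\tau(i)}$, $i\le n$. This proves the claim, so $X$ spells
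out an infinite path through $T$. $\hfill\Box$
}
\end{example}

\section{An extension to $\cc$-programs}\label{extCC}

Following \cite{mr09}, a {\em normal $\cc$-program} is a set of clauses
\[
p\lar l_1Y_1,\ldots,l_mY_m,\ Z_1u_1,\ldots,Z_ku_k ,
\]
where $p$ is an atom, the $Y_i$ and $Z_j$ are finite sets of atoms, and
$l_i,u_j\in N$. A set $M$ satisfies the {\em lower constraint} $lY$ if
$|M\cap Y|\ge l$, and the {\em upper constraint} $Zu$ if $|M\cap Z|\le u$.
The reduct $P_M$ keeps the clauses whose upper constraints hold in $M$ and
erases those constraints. Its least model is $\CCGL_P(M)$, and upper-half
continuity of $\CCGL_P$ is defined as in (\ref{uhc}).

In a proof scheme we now require the lower constraints of each clause to
hold in the set of earlier heads. The support of the scheme is the set of
its upper constraints, and $M$ {\em admits} the scheme if it satisfies all
of them. Call a finite set $U\subseteq\at$ an {\em atomic support} of $p$
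if $\at\setminus U$ admits a scheme with conclusion $p$.

\begin{proposition}\label{p.cc}
For a normal $\cc$-program $P$, the operator $\CCGL_P$ is upper-half
continuous if and only if every atom has finitely many inclusion-minimal
atomic supports.
\end{proposition}
Proof: A lower constraint involves finitely many atoms and is preserved
under supersets. So the induction and concatenation in the proof of
Proposition \ref{p.gl} show that $\CCGL_P(M)$ is the set of conclusions of
schemes admitted by $M$.

Suppose that $M$ admits a scheme with conclusion $p$, and let $Z$ be the
finite set of atoms in its upper constraints. Put $U=Z\setminus M$. The
sets $\at\setminus U$ and $M$ agree on $Z$, so $U$ is an atomic support of
$p$ that misses $M$. Conversely, if an atomic support $U$ of $p$ misses
$M$, then $M\subseteq\at\setminus U$, so $M$ admits every scheme that
$\at\setminus U$ admits.

Thus Proposition \ref{p.gl} holds for $\CCGL_P$, with $\cU_p$ now the
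family of minimal atomic supports of $p$. These are pairwise incomparable
finite sets, and the proof of Proposition \ref{p.fsp} used nothing more.
$\hfill\Box$

\medskip
Proposition 5.6 of \cite{mr09} offers a different, sufficient condition:
each atom has finitely many logically weakest supports. Its proof also
needs every support of an atom to imply a weakest one, and this assumption
cannot be dropped.

\begin{example}
{\rm
Take distinct atoms $p,q_0,q_1,\ldots$ and the clauses
$p\lar\{q_0,\ldots,q_n\}n$ for $n\in N$. The body of the $n$th clause says
$\neg q_0\lor\cdots\lor\neg q_n$. These conditions become strictly weaker
as $n$ grows, so $p$ has no weakest support at all. Yet upper-half
continuity fails: $p\in\CCGL_P(\{q_i:i<n\})$ for every $n$, while
$p\notin\CCGL_P(\{q_i:i\in N\})$. $\hfill\Box$
}
\end{example}

\section{Conclusions}

Once $\GL_P$ is described by supports, the theorem of Marek and Remmel is a
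statement about pairwise incomparable finite sets. One direction holds
because a decreasing sequence of finite families is eventually constant.
The other holds because an infinite family, split in two, has an infinite
part. The proof therefore applies to any operator described by such
families as in Proposition \ref{p.gl}.

\begin{thebibliography}{10}

\bibitem{cmr13}
D.~Cenzer, V.~W. Marek, and J.~B. Remmel.
Index sets for finite normal predicate logic programs.
arXiv:1303.6555, 2013.

\bibitem{cz24}
R.~Chen and I.~Ziba.
Clones of Borel Boolean functions.
arXiv:2407.06719, 2024.

\bibitem{dk89}
P.~M. Dung and K.~Kanchanasut.
A fixpoint approach to declarative semantics of logic programs.
In {\em Proceedings of the North American Conference on Logic Programming},
pages 604--625. MIT Press, 1989.

\bibitem{gl88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
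In {\em Proceedings of the Fifth International Conference and Symposium on
Logic Programming}, pages 1070--1080. MIT Press, 1988.

\bibitem{hi04}
P.~Hitzler.
Corollaries on the fixpoint completion: studying the stable semantics by
means of the Clark completion.
arXiv:cs/0402013, 2004.

\bibitem{ko27}
D.~K\"onig.
\"Uber eine Schlussweise aus dem Endlichen ins Unendliche.
{\em Acta Scientiarum Mathematicarum (Szeged)}, 3:121--130, 1927.

\bibitem{mnr90}
W.~Marek, A.~Nerode, and J.~B. Remmel.
A theory of nonmonotonic rule systems I.
{\em Annals of Mathematics and Artificial Intelligence}, 1:241--273, 1990.

\bibitem{mr08}
V.~W. Marek and J.~B. Remmel.
On the continuity of Gelfond-Lifschitz operator and other applications of
proof-theory in ASP.
In {\em Logic Programming (ICLP 2008)}. Springer, 2008.

\bibitem{mr09}
V.~W. Marek and J.~B. Remmel.
An application of proof-theory in answer set programming.
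arXiv:0905.0197, 2009.

\bibitem{we02}
M.~Wendt.
Unfolding the well-founded semantics.
{\em Journal of Electrical Engineering}, 53(12/s):56--59, 2002.

\end{thebibliography}

\end{document}
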